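# The Price of Degeneracy in the LP Dual Active Set Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hager's LP Dual Active Set Algorithm (LPDASA) terminates finitely without any nondegeneracy assumption. We determine its worst-case number of iterations, in exact arithmetic and over all starting points, for linear programs with $n$ bounded variables and a fixed number $m\ge2$ of equations. With exact line search this number is $\Theta(n^m)$, a constant fraction of the number of bases. Only degenerate data attain it: outside an algebraic hypersurface, the worst case is $\Theta(n^{m-1})$. Without line search, it is $\Theta(n^m)$ in both cases.

**Keywords:** dual active set algorithm, linear programming, line search, degeneracy, worst-case complexity, hyperplane arrangement

## 1. Introduction

In [7] Hager analyzes two versions of the LPDASA for the problem

$$\min\ c^Tx\quad\text{subject to}\quad Ax=b,\quad l\le x\le u, \tag{1}$$

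where $A$ is $m\times n$ and the bounds $l<u$ are finite. The short step version ends each step at the first kink of the dual function. The line search version continues to the maximum along the search direction. Both terminate because a partition of the variables into lower, upper and free sets cannot recur, and this argument treats degenerate and nondegenerate problems alike.

Here we determine how far finite termination can be strengthened. For fixed $m\ge2$, the worst-case numbers of iterations are as follows.

| | arbitrary data | generic data |
|---|---|---|
| short step | $\Theta(n^m)$ | $\Theta(n^m)$ |
| line search | $\Theta(n^m)$ | $\Theta(n^{m-1})$ |

Thus the line search saves a factor of order $n$, and degeneracy can remove the entire saving. The main result is the lower left entry (Theorem 2). For all $m\ge2$ and $n\ge100m$, we construct a problem of polynomial encoding length on which the line search version takes at least $(n/(100m))^m$ iterations. No problem requires more than $\binom nm\le(en/m)^m$.

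For the simplex method, exponential examples begin with [8], and [6] treats the steepest edge rule. The paper [1] obtains paths with order $n^{\lfloor m/2\rfloor}$ vertices on $m$-dimensional polytopes with $n$ facets. The dual iterates for (1), however, move through a whole arrangement of hyperplanes. The closest earlier work is that of Rörig, Witte and Ziegler [9] on planar sections of zonotopes, which extends examples originating in [3]. Their nested zigzags give a shadow path through order $n^m$ vertices of an arrangement in $\mathbf R^m$. We use these zigzags and their geometrically graded weights. We also use the known device of rescaling so that a steepest direction follows a shadow path (see [4]). The first row of the table is essentially a combination of these two ideas.

No path along edges can give the lower left entry. An arrangement has at most $\binom n{m-1}$ lines. A method that optimizes exactly along one of them in each step, as in the $\ell_1$ algorithm of [2], makes progress on each line at most once, even on degenerate problems. Our example uses the ability of the LPDASA to leave the edges. The iterates bounce between the sides of two-dimensional wedges, somewhat as in Wolfe's example [10] for steepest descent, and order $n^m$ of the bounces land exactly on a vertex. This imposes order $n^m$ equations on only $O(mn)$ data. The new ingredient is a family of auxiliary hyperplanes that reduces all these equations to a single polynomial identity.

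Our results concern the algorithms of [7]. We make no claim about the proximal implementation in [5].

## 2. LP dual active set algorithm

We assume that $A$ has rank $m$ and nonzero columns $a_1,\dots,a_n$. The dual function

$$\mathcal L(\lambda)=\min_{l\le x\le u}\ c^Tx+\lambda^T(b-Ax)$$

is concave and piecewise affine, with kinks on the hyperplanes $a_i^T\lambda=c_i$. A *flat* is $\mathbf R^m$ or a nonempty intersection of some of these hyperplanes. Flats of dimension 0 and 1 are *vertices* and *lines*.

Two directions are used in [7]. The first is the steepest ascent direction $d(\lambda)$, the element of least norm in $\partial\mathcal L(\lambda)$. It equals $b-Az$, where $z$ solves the bounded least squares problem [7, (14)]. The second, $p(\lambda)$, is the gradient at $\lambda$ of the restriction of $\mathcal L$ to the smallest flat containing $\lambda$. In these terms the algorithm is as follows.

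**LPDASA**

- *Convergence test*: If $d(\lambda_k)=0$, stop. Otherwise step from $\lambda_k$ along $d(\lambda_k)$ to a point $\nu_0$.
- *Dual subiteration*: While $p(\nu_j)\ne0$, step from $\nu_j$ along $p(\nu_j)$ to a point $\nu_{j+1}$.
- *Stopping criterion*: When $p(\nu_j)=0$, set $\lambda_{k+1}=\nu_j$ and begin the next iteration.

A short step ends on the first hyperplane that does not contain its initial point. A line search ends at the first maximizer of $\mathcal L$ on the ray. If a step has no end, (1) is infeasible. Every other step ends on at least one *new* hyperplane, meaning one that does not contain the ray. A step that reaches a vertex completes the iteration. The number of iterations is the index of the last iterate $\lambda_k$.

*Remark 1.* The line search in [7] is written for a function $\mathcal L_B$ in which the variables with zero reduced cost are unconstrained. In a subiteration, $\mathcal L_B=\mathcal L$ along the ray. In the convergence test the ray may leave a hyperplane, and then $\mathcal L_B$, read literally, is $-\infty$. We retain the bounds on these variables, which gives the strict ascent used in [7, Remark 7]. Holding them at the values $z_i$ gives the same function along the ray.

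**Theorem 1.** *From any starting point, either version of the LPDASA performs at most $\binom nm$ iterations. Moreover, there is a nonzero polynomial in the entries of $(A,b,c,l,u)$ such that, wherever it does not vanish, the line search version performs at most $\binom n{m-1}+1$ iterations from any starting point.*

**Proof:** For $k\ge1$ we have $p(\lambda_k)=0$. Hence $\mathcal L$ is constant on the closed face of the arrangement whose relative interior contains $\lambda_k$. This face has a vertex because $A$ has rank $m$. The values $\mathcal L(\lambda_k)$ increase strictly, so the first bound follows.

Outside the zero set of a nonzero polynomial, the following hold:

- any $m$ columns are independent;
- no $m+1$ hyperplanes meet;
- for each corner $z$ of the box $[l,u]$, the vector $b-Az$ is not in the span of $m-1$ columns.

Then $p$ vanishes only at vertices, so $\lambda_1,\lambda_2,\dots$ are vertices. We show that, after finitely many further hypersurfaces are excluded, each step of an iteration that starts at a vertex ends on exactly one new hyperplane.

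Let $F$ index the $m$ hyperplanes through the starting vertex, and let $S_0\subset F$ index those containing the first ray. Suppose that steps $0,\dots,s-1$ end on single new hyperplanes $i_0,\dots,i_{s-1}$, while step $s$ ends on two new hyperplanes $i_s$ and $i_*$. Put $S_j=S_0\cup\{i_0,\dots,i_{j-1}\}$. Then $|S_s|+2\le m$.

The direction $p_j$ of step $j$ is the projection of $b-Az^j$ onto the null space of $A_{S_j}^T$, for some corner $z^j$. This includes $j=0$, since the least squares solution has $z_i$ at a bound whenever $i\notin S_0$. Consequently

$$\nu_{-1}=A_F^{-T}c_F,\qquad \nu_j=\nu_{j-1}+\frac{c_{i_j}-a_{i_j}^T\nu_{j-1}}{a_{i_j}^Tp_j}\,p_j .$$

For each of the finitely many choices of indices and corners, $R=c_{i_*}-a_{i_*}^T\nu_s$ is a rational function of the data. The assumed tie means that $R=0$, so it suffices to show that $R$ does not vanish identically.

If one of $i_s,i_*$ is outside $F$, label it $i_*$. Then $\nu_s$ does not involve $c_{i_*}$, and we are done.

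Otherwise both are in $F$. No new hyperplane of step 0 is in $F$, so $s\ge1$ and $i_0\notin F$. We evaluate $R$ formally at special data. Choose vectors $e_0,\dots,e_{s+1}$ which, together with the columns indexed by $S_0$, are orthonormal. Set

$$a_{i_j}=e_j\ \ (j<s),\qquad a_{i_s}=e_0+e_s,\qquad a_{i_*}=e_{s+1},\qquad b=e_0+\dots+e_{s+1}.$$

Complete $A_F$ to a nonsingular matrix. Take $l=u=0$ and $c=0$, except that $c_{i_0}=1$. Then $\nu_{-1}=0$, $p_j=e_j+\dots+e_{s+1}$, and $a_{i_j}^Tp_j=1$. We have $e_0^T\nu_s=1$, so $a_{i_s}^T\nu_s=0$ gives $e_s^T\nu_s=-1$. Each $p_j$ has equal components along $e_s$ and $e_{s+1}$. Thus $a_{i_*}^T\nu_s=-1$ and $R=1$.

In the absence of ties, the last step of each iteration after the first runs along a line and maximizes $\mathcal L$ on it. By strict ascent, these lines are distinct. There are $\binom n{m-1}$ lines. □

## 3. Zigzag functions

We specify examples through their dual functions. Write $s_+=\max\{s,0\}$. A term $-w(a^T\lambda-\gamma)_+$ with $w>0$ corresponds to a variable with column $a$, cost $\gamma$ and bounds $[0,w]$. Since $|s|=2s_+-s$, an absolute value also requires one variable. By LP duality, (1) is feasible when its dual function is bounded above.

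It is convenient to write $f(y)=\mathcal L(M^{1/2}y)$, up to an additive constant, where $M=\operatorname{diag}(M_1,\dots,M_m)$ is positive definite. Choosing $M$ amounts to scaling the equations in (1). In the variables $y$, the algorithm takes gradients with respect to the inner product defined by $M$. In particular, the steepest ascent direction is $M^{-1}g$, where $g$ minimizes $g^TM^{-1}g$ over $\partial f(y)$. From now on, $e_j$ denotes the $j$-th coordinate vector.

The following is a form of the zigzag in [9]. Let $q=2r+1\ge3$. For integers $|k|\le r$, define

$$Z_k(s)=(-1)^k(qs-2k),\qquad I_k=\{s:|qs-2k|\le1\},\qquad \Phi(t,s)=\sum_{k=-r}^r|t-Z_k(s)|.$$

The function $Z$ equal to $Z_k$ on $I_k$ is continuous on $[-1,1]$, and it maps each $I_k$ onto $[-1,1]$. If $s$ is interior to $I_k$, then near the point $(Z_k(s),s)$,

$$\Phi(t,s)=|t-Z_k(s)|+2qks+\text{constant}. \tag{2}$$

Indeed, for $i\neq k$ the $i$-th term is $|qs-2i|-(-1)^i\operatorname{sgn}(k-i)\,t$. The coefficients of $s$ add to $2qk$. Those of $t$ cancel because $\sum_{i<k}(-1)^i=\sum_{i>k}(-1)^i$. Formula (2) also holds for $k=r$, $s\ge1$ and for $k=-r$, $s\le-1$, since no other graph $t=Z_i(s)$ meets these two half-lines.

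The hyperplanes $y_j=Z_k(y_{j+1})$ form *level* $j$. We say that $y$ is *on track at level* $j$ if it lies on one of them and $s=y_{j+1}$ is in a range just listed for (2).

**Lemma 1.** *Let $f=f_0-\sum_{j\in J}w_j\Phi(y_j,y_{j+1})$, where $f_0$ is concave, $w_j>0$, and $q^2w_{j-1}\le w_j/4$ whenever $j-1,j\in J$. Suppose that for all small $\tau>0$:*

(a) *$y+\tau d$ is on track at each level in $J$, and $f_0$ is affine near this point with gradient $g$;*

(b) *$d$ is the $M$-gradient, at $y+\tau d$, of the restriction of $f$ to the intersection of these $|J|$ hyperplanes.*

*If $M_j|d_j|+|g_j|\le w_j/2$ for all $j\in J$, then $d$ is the steepest ascent direction at $y$.*

**Proof:** By (2), near $y+\tau d$ the function $f$ is an affine function minus $|J|$ absolute values, with weights $w_j$ and normals $n_j=e_j\pm qe_{j+1}$. Let $\tilde g$ be the gradient of the affine part. By (b), $Md=\tilde g+\sum_{j\in J}\xi_jn_j$ for some $\xi_j$. Component $j$ of this equation gives

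$$|\xi_j|\le M_j|d_j|+|g_j|+2qrw_{j-1}+q|\xi_{j-1}|,$$

where the last two terms are absent if $j-1\notin J$. Since $2qr+q=q^2$, induction gives $|\xi_j|\le\frac34w_j$.

Hence $Md\in\partial f(y+\tau d)$, and letting $\tau\to0$ gives $Md\in\partial f(y)$. These two inclusions imply $f(y+\tau d)-f(y)=\tau d^TMd$. Every $g'\in\partial f(y)$ therefore satisfies $g'^Td\ge d^TMd$. By the Cauchy–Schwarz inequality, $g'^TM^{-1}g'\ge d^TMd$. □

## 4. Degenerate problems

**Theorem 2.** *For all $m\ge2$ and $n\ge100m$, there is a feasible problem (1) and a starting point, both rational and of encoding length polynomial in $n$, for which the LPDASA with line search performs at least $(n/(100m))^m$ iterations.*

We first define the problem, and then deduce the theorem from Lemmas 2 and 3. In this section, $O(\cdot)$ hides factors bounded by $q^{Cm}$ for an absolute constant $C$. We take $Q=q^{C'm}$, where the integer $C'$ is a sufficiently large absolute constant. Set

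$$N=q^{m-1},\qquad \delta=Q^{-6},\qquad w_j=Q^{-2}(8q^2)^{j-1},\qquad M=\operatorname{diag}(\delta,\dots,\delta,1).$$

With $y'=(y_2,\dots,y_m)$, the dual function is

$$\begin{aligned}f(y)={}&y_m-2(y_m-2)_+-(|y_1|-1)_+-w_1\big[\Phi(y_1,y_2)+\Phi(-y_1,y_2)\big]\\&-\sum_{j=2}^{m-1}w_j\Phi(y_j,y_{j+1})-\delta N\big[\psi(y_1,y')+\psi(-y_1,y')\big],\end{aligned} \tag{3}$$

where

$$\begin{aligned}\psi(t,y')={}&Q^2t_++Q\sum_{i=1}^q(t-h_i)_+\\&+\sum_{j=2}^m\sum_{\pm}\sum_{\alpha=-2q}^{2q}\Big(\big(Q\pm\varepsilon_j(\alpha)\big)(t-1)+\frac2Q\Big(\alpha+\frac12\mp\frac{qy_j}4\Big)\Big)_+ .\end{aligned} \tag{4}$$

The iterates are meant to land on the hyperplanes $|y_1|=h_i$. The triple sum corrects their direction as the slope of $f$ decreases during the run.

To specify $h_i$ and $\varepsilon_j$, define affine functions of $\kappa=(\kappa_2,\dots,\kappa_m)$ by

$$S(\kappa)=1-2w_1N(4\kappa_2-1)-4\sum_{j=3}^mw_{j-1}q^{m-j+1}\kappa_j-\frac{\delta N}Q\sum_{j=2}^mq^{m-j+1}\kappa_j, \tag{5}$$

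$$V(\kappa)=\frac{S(\kappa)}{1+\delta\sum_{j=2}^{m-1}q^{2(m-j)}}=:v_0+\sum_{j=2}^mv_j\kappa_j .$$

Then put

$$P(s)=Q^2+Q(q-s)+2(m-1)Q(2q+1-s),\qquad \varepsilon_j(\alpha)=-\frac{v_j}{2v_0}P\big(\alpha+\tfrac12\big),$$

$$\rho_i=\frac{P(i)}{v_0},\qquad h_0=1,\qquad h_{i+1}=h_i\,\frac{\rho_i-1}{\rho_i+1}\quad(0\le i<q).$$

Since $v_0=1+O(Q^{-2})$ and $v_j=O(Q^{-2})$ for $j\ge2$, we have

$$\varepsilon_j(\alpha)=O(1),\qquad \rho_i=Q^2+O(Q),\qquad h_i=1-2iQ^{-2}+O(Q^{-3}). \tag{6}$$

For $y'\in[-1,1]^{m-1}$, it follows that $\psi=0$ when $t\le0$. When $t>0$, wherever the derivatives exist,

$$\psi_t:=\partial\psi/\partial t=Q^2+O(Q),\qquad \partial\psi/\partial y_j=O(Q^{-1}). \tag{7}$$

The iterates will stay on the strip

$$|y_1|\le1,\qquad |y_m|\le1,\qquad y_j=Z(y_{j+1})\quad(2\le j\le m-1).$$

For each choice of $k_2,\dots,k_m\in\{-r,\dots,r\}$, the conditions $y_j\in I_{k_j}$ select a planar piece of the strip, which we call a *stage*. On a stage, $y_m$ ranges over an interval of length $2/N$. The $N$ stages follow one another as $y_m$ increases.

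Let $\sigma$ be $N$ times the displacement of $y_m$ from the midpoint of this interval. In the coordinates $(y_1,\sigma)$ the stage is the square $[-1,1]^2$, and its side $\sigma=1$ is the side $\sigma=-1$ of the next stage. Let $D=\partial y/\partial y_m$ on the stage, so that $D_1=0$, $D_m=1$ and $|D_j|=q^{m-j}$ for $j\ge2$.

On a stage $|qy_2-2k_2|=|\sigma|$. Also,

$$\Phi(y_1,y_2)+\Phi(-y_1,y_2)=2\sum_k\max\{|y_1|,|qy_2-2k|\}. \tag{8}$$

Hence the two diagonals of the square lie on lines of the arrangement, and on the square

$$f=y_m-2Q^{-2}(|y_1|-|\sigma|)_++E, \tag{9}$$

where $E$ has Lipschitz constant $O(Q^{-4})$ in $y_1$ and $O(Q^{-2})$ in $y_m$. Since $f$ is even in $y_1$, the next two lemmas also hold with the sign of $y_1$ reversed.

**Lemma 2.** *Suppose that an iteration starts at the point $(y_1,\sigma)=(h,-h)$ of a stage, where $0<h\le1$. Then its first direction is $d=v(D-\rho Ne_1)$, with $v=1+O(Q^{-2})$ and $\rho=Q^2+O(Q)$. Its first step ends at $(-h',-h')$, where*

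$$h'=h\,\frac{\rho-1}{\rho+1}.$$

*If this point is a vertex, the iteration ends there. Otherwise it ends at the corner $(1,1)$.*

**Proof:** Consider the rays from the starting point with directions $D-\rho Ne_1$, $\rho\ge Q^2/2$. Each affine function inside a positive part in (4) has $t$-coefficient at least 1 and other coefficients $O(Q^{-1})$. It therefore decreases strictly along all these rays, with $t=y_1$. Thus $\psi$ has one and the same gradient on their open initial segments. These segments lie in the triangle $0<y_1<-\sigma<1$, and they are on track at levels $2,\dots,m-1$.

On these segments the derivative of $f$ along $D$ is some number $S=1+O(Q^{-2})$, and its derivative along $e_1$ is $-\delta N\psi_t$. Since $D$ and $e_1$ are $M$-orthogonal, the $M$-gradient in the plane of the stage is $d=v(D-\rho Ne_1)$, where

$$v=\frac S{D^TMD},\qquad \rho=\frac{\psi_t}v. \tag{10}$$

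By (7), $v$ and $\rho$ have the stated sizes. In particular, $d$ points along one of the rays considered.

Apply Lemma 1 with $J=\{2,\dots,m-1\}$. For $j\in J$ we have $M_j|d_j|=O(\delta)$. Also $|g_j|=O(\delta)$ if $j>2$, while $|g_j|\le2q^2w_1+O(\delta)=w_2/4+O(\delta)$ if $j=2$. Hence $d$ is the steepest ascent direction.

Along this ray $(y_1,\sigma)=(h-\rho\theta,\,-h+\theta)$ with $\theta\ge0$. It meets the diagonal $y_1=\sigma$ at $\theta=2h/(\rho+1)$, which is the point $(-h',-h')$. By (9), the derivative of $f$ along $d$ is $1+O(Q^{-2})$ up to this point. Just beyond it, the derivative is

$$1+O(Q^{-2})-2Q^{-2}vN(\rho+1)=1-2N+O(Q^{-1})<0.$$

So the line search ends at $(-h',-h')$.

If this point is not a vertex, its smallest flat is the line of the diagonal. On this line, the slope of $f$ per unit of $y_m$ is $1+O(Q^{-2})$ as far as $(1,1)$. Beyond that corner, the term $-(|y_1|-1)_+$ lowers the slope by $N\ge3$. The subiteration therefore ends at $(1,1)$, which is a vertex. □

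Call a stage *even* if $k_j=2\kappa_j$ with integers $\kappa_j$ for all $j=2,\dots,m$.

**Lemma 3.** *In every even stage, an iteration that starts at $(h_i,-h_i)$, where $0\le i<q$, ends at $(-h_{i+1},-h_{i+1})$.*

**Proof:** We evaluate (10) exactly. By (6), the affine function with indices $(j,\pm,\alpha)$ in (4) has at the starting point the value

$$\frac2Q\Big(\alpha+\frac12-i\mp\frac{qy_j}4+O(Q^{-1})\Big).$$

Since $y_j\in I_{2\kappa_j}$, we have $|qy_j/4-\kappa_j|\le\frac14$. The value is therefore positive if $\alpha\ge i\pm\kappa_j$ and negative otherwise. Both thresholds lie in $[-2q,2q]$. So for each $j$ and each sign, exactly $2q+1-i\mp\kappa_j$ terms are positive. This gives

$$\frac{\partial\psi}{\partial y_j}=\frac q{2Q}\big[(2q+1-i+\kappa_j)-(2q+1-i-\kappa_j)\big]=\frac{q\kappa_j}Q. \tag{11}$$

In an even stage $D_j=q^{m-j}$ for $j\ge2$, and $\sigma=qy_2-2k_2$. On the triangle $|y_1|<-\sigma$, the derivative of (8) with respect to $y_2$ is $2q(2k_2-1)$. Together with (2) and (11), this shows that the derivative of $f$ along $D$ is the number $S(\kappa)$ in (5). Hence $v=V(\kappa)$.

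Next we compute $\psi_t$. Just below $t=h_i$, exactly $q-i$ terms of the first sum in (4) are positive. Therefore

$$\psi_t=P(i)+\sum_{j=2}^m\Big[\sum_{\alpha=i+\kappa_j}^{2q}\varepsilon_j(\alpha)-\sum_{\alpha=i-\kappa_j}^{2q}\varepsilon_j(\alpha)\Big].$$

Because $\varepsilon_j$ is affine, the bracket equals $-2\kappa_j\varepsilon_j(i-\frac12)=\kappa_jv_jP(i)/v_0$, for either sign of $\kappa_j$. Thus

$$\psi_t=\frac{P(i)\,V(\kappa)}{v_0}.$$

By (10), $\rho=P(i)/v_0=\rho_i$, whatever the value of $\kappa$. Lemma 2 now gives $h'=h_{i+1}$. The hyperplane $y_1=-h_{i+1}$ cuts the diagonal at the end of the first step, so that point is a vertex. □

**Proof of Theorem 2:** Start at the corner $(1,-1)$ of the first stage. By Lemma 2, the iterates remain on the half-diagonals $|y_1|=-\sigma>0$ until one of them is a corner $(\pm1,1)$. The algorithm cannot stop on these half-diagonals, and by Theorem 1 it cannot remain on them forever. Hence it enters every stage in turn, at a corner $(\pm h_0,-h_0)$.

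By Lemma 3, each even stage takes at least $q$ iterations. There are at least $r^{m-1}$ even stages, and $r\ge q/3$. The total is at least $(q/3)^m$.

The number of variables needed for (3) is

$$3+mq+2\big[1+q+2(m-1)(4q+1)\big]\le19mq.$$

Let $q$ be the largest odd integer with $19mq\le n$. Then $q\ge3$ and $5q/3\ge q+2>n/(19m)$, so $q/3>n/(100m)$. To obtain exactly $n$ variables, split the term $2(y_m-2)_+$ into equal parts.

The matrix has rank $m$, since the normals include $e_1$ and those of levels $1,\dots,m-1$. The problem is feasible because $f\le2$. Finally, $M^{1/2}$ is rational, each $h_i$ is a product of at most $q$ rational numbers with $O(m\log q)$ bits, and the other parameters have $O(m\log q)$ bits. In these two bit counts the constants are absolute. □

*Remark 2.* By Theorem 1, almost every perturbation of this problem, however small, reduces the count to $O(n^{m-1})$ for fixed $m$. The same reduction can be had for all data by a small change in the algorithm. Whenever an iteration ends at a vertex, maximize $\mathcal L$ once more along any line through that vertex. Each iterate $\lambda_k$, $k\ge1$, then maximizes $\mathcal L$ on a flat of positive dimension. This maximum is attained at a vertex, so it is also the maximum on some line. Hence there are at most $\binom n{m-1}$ iterations.

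## 5. Generic problems

It remains to show that both bounds in Theorem 1 have the right order on an open set of data. Such a set cannot be contained in a hypersurface.

**Theorem 3.** *For all $m\ge2$ and $n\ge100m$, there is a nonempty open set of feasible problems (1), each with a starting point from which the short step version performs at least $(n/(2m))^m$ iterations and the line search version performs at least $(n/(2m))^{m-1}$.*

**Proof:** Let $q$ be the largest odd integer with $mq+3\le n$, so that $q\ge n/(2m)$. Put $N=q^{m-1}$. For small $\eta>0$, set $w_j=\eta^{m-j}$, $M_j=\eta^{4(m-j)}$, and

$$f(y)=y_m-2(y_m-2)_+-\big(|y_1|-\tfrac98\big)_+-w_0\sum_{k=-r}^r\Big|y_1-\frac kq\Big|-\sum_{j=1}^{m-1}w_j\Phi(y_j,y_{j+1}).$$

As before, split the second term to obtain $n$ variables. Its hyperplane is not met in the iterations counted below. Here $O(\cdot)$ refers to $\eta\to0$ with $m$ and $q$ fixed.

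The path $\Gamma$ given by $|y_m|\le1$ and $y_j=Z(y_{j+1})$, $1\le j<m$, has $N$ segments. On each of them $y_1$ runs from $\pm1$ to $\mp1$. Call the hyperplanes $y_1=\pm\frac98$ *walls*. Start at the vertex where the backward extension of the first segment meets a wall.

At this vertex, and at each point of $\Gamma$ before its end, let $D$ be the direction of the segment ahead, with $D_m=1$. Lemma 1 applies with $J=\{1,\dots,m-1\}$ and $d=(1+O(\eta))D$, since $M_j|d_j|+|g_j|=O(\eta w_j)$ for $j\in J$.

*Case 1 (Short step).* The algorithm follows $\Gamma$ from vertex to vertex. Each segment crosses the $q$ hyperplanes $y_1=k/q$, so there are at least $q^m$ iterations.

*Case 2 (Line search).* On the line of a segment, the slope per unit of $y_m$ is $1+O(\eta)$ between the walls and $1-N+O(\eta)$ just beyond the forward wall. A search along this line thus ends at the forward wall. We show that, for each segment but the last, the next iteration leads from there to the forward wall of the next segment.

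Let $j$ be the largest index with $|y_j|=1$ at the common end of the two segments. Then $j<m$, and the lines of the two segments differ only in their hyperplanes $H$ and $H'$ at level $j$. Suppose that $y_j=1$ at the common end; the other sign is symmetric. At the current iterate $y_j=1+\gamma$, where $\gamma=q^{1-j}/8$, whereas $H'$ prescribes the value $1-\gamma$. The iterate is on track at all other levels.

The hyperplanes of those levels meet in a plane with two $M$-orthogonal directions. The first, $D'$, is supported on the coordinates $1,\dots,j$ and has $D'_j=1$. The second, $D''$, is supported on the remaining coordinates and has $D''_m=1$. The derivative of $f$ along $D''$ is $1+O(\eta)$. By (2), inside the walls, the derivative along $D'$ is $-w_j(1+O(\eta))$ between $H$ and $H'$, and $+w_j(1+O(\eta))$ just beyond $H'$. The $M$-gradient between $H$ and $H'$ is therefore

$$d=-(1+O(\eta))\,\eta^{-3(m-j)}D'+(1+O(\eta))\,D''.$$

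It points into that region and away from the wall. For $i<j$ we have $M_i|d_i|=O(\eta^{3(j-i)}w_i)$. For $j<i<m$ we have $M_i|d_i|=O(\eta^3w_i)$. In both cases $|g_i|=O(\eta w_i)$. By Lemma 1 with $J=\{1,\dots,m-1\}\setminus\{j\}$, $d$ is the steepest ascent direction.

The ray reaches $H'$ after $y_m$ has changed by $O(\eta^3)$. It does so at a point of the next segment where $|y_1|=\frac78+O(\eta)$, and it meets no other hyperplane on the way. Beyond $H'$ the derivative along $d$ is

$$1+O(\eta)-(1+O(\eta))\,\eta^{-2(m-j)}<0.$$

So the first step ends on the next segment, and the subiteration follows its line to the forward wall. This gives at least $N$ iterations.

Finally, we check stability. In both cases, the hyperplanes through each point visited have independent normals, and each step ends on exactly one new hyperplane. In Case 2 the slope changes there from strictly positive to strictly negative. Each steepest ascent direction is transversal to the hyperplanes that it leaves. For those that it retains, the proof of Lemma 1 gives multipliers strictly inside their bounds.

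These finitely many conditions persist under small changes of all the data, provided that we start at the correspondingly perturbed vertex. Feasibility also persists, since $f(y)\le C_1-C_2\|y\|$ for some $C_1,C_2>0$. □
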